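\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\bP}{\bm{P}}

\title{Multiplicative Noise Removal with Unknown Patch Groups:\\ A Square-Root Law for the Nonlocal Low-Rank Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

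\begin{document}
\maketitle

\begin{abstract}
This paper asks how accurately an image can be restored from multiplicative noise when all that is known is that its patches can be arranged into low-rank matrices. Suppose that the overlapping patches have $m$ pixels and fall into unknown groups of size at least $m$ and rank at most $r$. Up to logarithmic factors, the minimax mean squared error is $r/m$, and it is attained by minimizing the nonlocal low-rank model of Liu, Lu, Shen, Xu and Xu over the groups as well as the image. We then give a polynomial-time algorithm with error $\sqrt{r/m}$. It satisfies an oracle inequality against every grouping of the clean image, without separation, incoherence or randomness assumptions on the patches. Finally, we prove two lower bounds that match the square root. Under the bipartite planted clique conjecture, no polynomial-time method has error $o(m^{-1/2})$, already for rank one. Unconditionally, for $r\ge2$ and $D\le m/r$, every estimator that is a sum of functions of $D$ patches has error at least of order $\sqrt{r/(mD)}$ on an explicit random image.
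\end{abstract}

\section{Introduction}

We study the restoration error of nonlocal low-rank methods. These methods collect image patches into groups, replace the matrix of each group by a low-rank estimate, and average the results. Their premise is that a good grouping of the clean image exists. The grouping must, however, be found from the noisy image. We determine what this costs, both with unlimited computation and in polynomial time.

The question is most pressing for multiplicative noise. In radar and ultrasound images with few looks, the fluctuation of a pixel is comparable to its value, so comparisons between patches are unreliable. Nonlocal methods \cite{parrilli,gu,dong} are nevertheless among the most successful tools for this and related problems. Liu, Lu, Shen, Xu and Xu \cite{liu} proposed a nonlocal low-rank model for multiplicative noise and proved that their proximal alternating reweighted minimization (PARM) algorithm converges to a critical point when the groups are fixed. They point out that the result depends on the groups and that good groups are difficult to obtain from the noisy image. Their theorem does not bound the distance to the clean image.

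Earlier error bounds fall into three families: those for given groups, those for geometric image classes, and those for clustering. When the groups are given, singular value shrinkage of a single matrix is well understood \cite{donoho,wang26}. Cai, Choi, Li and Yin \cite{cai} treat overlapping patches and prove an inpainting guarantee for prescribed groups under an incoherence condition.

For geometric classes, the risk of nonlocal means on cartoon images was studied in \cite{arias,maleki}, and minimax rates for H\"older functions under speckle were obtained in \cite{malekian}. These results use smoothness or periodicity, which the low-rank prior does not provide.

The closest work concerns clustering. Sparse subspace clustering \cite{elhamifar,soltanolkotabi,wangxu} regresses each data point on the others with an $\ell_1$ penalty, and we use the same regression. Its guarantees concern group labels and require separated subspaces and well-spread points. For such data, a signal energy of order $\sqrt{rm}$ per point appears in a sufficient condition of Heckel and B\"olcskei \cite{heckel}. For Gaussian mixtures with many clusters, which correspond to rank one, Even, Giraud and Verzelen \cite{even} prove a low-degree barrier at squared separation $\sqrt m$. Image patches share their noise, and their subspaces may be arbitrarily close, so their labels need not be identifiable at all. We know of no earlier restoration guarantee that assumes only the existence of a low-rank grouping.

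Our contributions are the following. Here $m$ is the number of pixels in a patch, $r$ is the rank, groups have at least $m$ patches, and logarithmic factors are omitted.
\begin{itemize}
\item We give a polynomial-time algorithm that competes with every grouping of the clean image. The patch sizes, group sizes, ranks and weights may vary from group to group, and the algorithm knows none of them. Its error is the low-rank approximation error, with constant one, plus $\sqrt{r/m}$ (Theorem~\ref{thm:efficient}).
\item We prove that the model of \cite{liu}, minimized also over the grouping, has error $r/m$ (Theorem~\ref{thm:model}), and that this is minimax optimal (Proposition~\ref{prop:minimax}).
\item We prove that the bipartite planted clique conjecture rules out error $o(m^{-1/2})$ in polynomial time (Theorem~\ref{thm:clique}). This applies to all restoration methods, whether or not they form groups. For bounded rank, the best efficient error is therefore the square root of the best possible error.
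\item We prove, without any conjecture, the lower bound $\sqrt{r/(mD)}$ for sums of arbitrary functions of $D$ patches (Theorem~\ref{thm:order}). For polylogarithmic $D$ it matches the algorithm at every rank.
\end{itemize}

There are six sections. Section~\ref{sec:model} formulates the model with unknown groups, and section~\ref{sec:alg} describes the algorithm. The upper bounds are proved in section~\ref{sec:analysis} and the lower bounds in section~\ref{sec:lower}. Section~\ref{sec:concl} summarizes the results and their limits.

\section{Nonlocal Low-Rank Model with Unknown Patch Groups}\label{sec:model}

In this section we fix the notation and make the grouping a variable of the model.

Vectors and matrices are bold. We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms, and $\sigma_i(\X)$ for the singular values in decreasing order. The squared distance from $\X$ to the matrices of rank at most $r$ is $d_r^2(\X)=\sum_{i>r}\sigma_i(\X)^2$.

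An image has $N=s^2$ pixels, with $s$ even and periodic boundary conditions. Put $\ell=\log N$. We observe $\bm v=\bm u\bm\eta$, where the product is componentwise, and estimate $\x=\log\bm u$. We assume the following.
\begin{itemize}
\item[\textbf{(A1)}] The $\eta_t$ are independent Gamma variables with mean $1$ and variance $1/L$, where the number of looks $L\ge1$ is fixed.
\item[\textbf{(A2)}] The intensities lie in $[1/N,N]$, that is, $\|\x\|_\infty\le\ell$.
\end{itemize}
Thus $\y:=\log\bm v-\E\log\bm\eta=\x+\bm\xi$, where the $\xi_t$ are independent and centered, with a known variance $\sigma_L^2$. \emph{Clipping} an estimate means projecting each pixel onto $[-\ell,\ell]$, which does not increase its error.

A \emph{patch} is a translate of $\{0,\dots,p-1\}^2$ with $1\le p\le s/2$. The size of patch $i$ is its number of pixels $m_i$, and $\bP_i\in\R^{m_i\times N}$ extracts it. There are at most $N^{3/2}$ patches.

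\begin{definition}[Groupings]
A \emph{group} is a nonempty set $S$ of patches of equal size, and $R_S(\x)$ is the matrix with columns $\bP_i\x$, $i\in S$. A \emph{grouping} is a finite family of groups $S_j$ with weights $\mu_j>0$. We write $R_j=R_{S_j}$, let $m_j\times n_j$ be the size of $R_j(\x)$, and define the diagonal matrix
\[
\bm W=\sum_j\mu_jR_j^\top R_j=\sum_j\mu_j\sum_{i\in S_j}\bP_i^\top\bP_i .
\]
The grouping is \emph{covering} if $\bm W\succeq\bm I$ and \emph{balanced} if $\bm W=\bm I$. It has \emph{type} $(m,n)$ if $m_j=m$ and $n_j=n$ for all $j$.
\end{definition}

Any grouping that reaches every pixel is covering after its weights are rescaled. A partition of all $N$ patches of size $m$, with weights $1/m$, is balanced.

For a balanced grouping $\mathcal G$ of type $(m,n)$ with $m\le n$, the objective function of \cite{liu} is
\begin{equation}\label{eq:Phi}
\Phi(\z,(\Y_j),\mathcal G)=\tau f(\z)+\sum_j\Big(\frac{\mu_j}2\|\Y_j-R_j(\z)\|_F^2+\lambda_j\sum_{i=1}^m\log(\sigma_i(\Y_j)+\varepsilon)\Big),
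\end{equation}
with the fidelity term of \cite{lu},
\[
f(\z)=\sum_t\Big(z_t+v_te^{-z_t}+\rho\big(\sqrt{e^{z_t}/v_t}-\gamma\big)^2\Big).
\]
We shall minimize \eqref{eq:Phi} over $\mathcal G$ too. The following assumption is used only for this model, and the values of $\rho$ and $\gamma$ in the experiments of \cite{liu} satisfy it.
\begin{itemize}
\item[\textbf{(A3)}] The parameters $\tau>0$, $\rho>0$ and $\gamma\ge1$ are fixed, and $\rho\gamma^4<4096/27$.
\end{itemize}
The letter $C$ denotes a constant that may change from line to line. Constants depend only on $L$ and, in statements about \eqref{eq:Phi}, on $\tau,\rho,\gamma$. We assume throughout that $N$ exceeds such a constant.

We compare upper and lower bounds on the class where the prior holds exactly.

\begin{definition}[Nonlocal low-rank images]
Let $1\le r\le m\le n$ and $m=p^2$. The class $\cX(m,n,r)$ consists of the images with $\|\x\|_\infty\le1$ whose $N$ patches of size $m$ can be partitioned into groups $S$ with $|S|\ge n$ and $\operatorname{rank}R_S(\x)\le r$. The \emph{risk} of an estimator $\hat\x$ on this class is $\sup_{\x\in\cX(m,n,r)}N^{-1}\E\|\hat\x-\x\|_2^2$.
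\end{definition}

On this class, errors in $\x$ and in $\bm u$ are equivalent up to constants, once the estimate is projected onto $[-1,1]^N$.

\begin{remark}
Matching by distance need not find low-rank groups, even without noise. Let $m/2$ be a large power of two, and let $\bm h_k$ be the rows of a Hadamard matrix of that order. By repeating the words of a binary code of length $O(\log m)$, choose $m/2$ vectors $\bm c_a\in\{\pm1\}^{m/2}$ that span $O(\log m)$ dimensions and have mutual Hamming distance at least $m/8$. Consider the vectors $(2\bm c_a,\bm h_k)$. Those with a common $k$ have rank $O(\log m)$. However, squared distances equal $m$ when $a$ agrees and are at least $2m$ otherwise. The $m/2$ nearest neighbors of a vector, itself included, therefore share $a$, and their matrix has $m/2$ singular values of size at least $\sqrt{m/2}$.
\end{remark}

\section{Patch Regression and Covering Algorithm}\label{sec:alg}

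We now describe an algorithm that uses the existence of low-rank groups without searching for them. It estimates every patch, computes a bound on the error of each estimate, and covers the image with the estimates whose bounds are small. Its only parameter is $\Lambda=C_1\ell^3$, where $C_1$ is a sufficiently large constant.

\subsection{Patch estimation via $\ell_1$ regression}

For a patch $i$, let $\bm D_i$ be the matrix whose columns are the noisy patches $\bP_k\y$ with $k\ne i$ and $m_k=m_i$. Patches that overlap $i$ are included. Define the convex function
\begin{equation}\label{eq:Q}
Q_i(\bm c)=\|\bP_i\y-\bm D_i\bm c\|_2^2-\sigma_L^2m_i+\Lambda\sqrt{m_i}\,(1+\|\bm c\|_1).
\end{equation}
Let $\hat{\bm c}_i$ be a minimizer. The patch estimate is $\bm D_i\hat{\bm c}_i$, and $e_i=\max\{Q_i(\hat{\bm c}_i),0\}$ will serve as a bound on its squared error.

\subsection{Image restoration via weighted covering}

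The aggregation weights $\hat\omega_i$ solve the linear program
\begin{equation}\label{eq:LP}
\min_{\bm\omega\ge0}\ \sum_i\omega_ie_i\qquad\text{subject to}\qquad\sum_i\omega_i\bP_i^\top\bP_i\succeq\bm I .
\end{equation}
The matrices are diagonal, so there is one linear constraint per pixel. The program is feasible and bounded below, and hence has a solution.

\begin{algorithm}[H]
\caption{Patch regression and covering}\label{alg}
\begin{algorithmic}[1]
\State Set $\y=\log\bm v-\E\log\bm\eta$
\For{each patch $i$}
\State Compute a minimizer $\hat{\bm c}_i$ of \eqref{eq:Q} and the value $e_i$
\EndFor
\State Compute a solution $\hat{\bm\omega}$ of \eqref{eq:LP}
\State Return $\hat\x$, the clipping of $\big(\sum_i\hat\omega_i\bP_i^\top\bP_i\big)^{-1}\sum_i\hat\omega_i\bP_i^\top\bm D_i\hat{\bm c}_i$
\end{algorithmic}
\end{algorithm}

The algorithm solves at most $N^{3/2}$ convex quadratic programs and one linear program, so it runs in polynomial time. The proof below shows that solving each of them to additive accuracy $1$ changes only the constant in the error bound.

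\section{Error Analysis}\label{sec:analysis}

In this section we bound the errors of Algorithm~\ref{alg} and of model \eqref{eq:Phi}. The difficulty is that the columns of a patch matrix share pixels and are selected using the noise. We isolate three conditions on the noise, verify them in turn, and then deduce the error bounds.

We first identify the noise seen by \eqref{eq:Phi}. Let $h(t)=t+e^{-t}+\rho(e^{t/2}-\gamma)^2$, so that $f(\z)$ differs from $\sum_th(z_t-\log v_t)$ by a term independent of $\z$. We have
\[
h''(t)=e^{-t}\Big(1+\rho e^{2t}-\frac{\rho\gamma}2e^{3t/2}\Big)\ge e^{-t}\Big(1-\frac{27\rho\gamma^4}{4096}\Big)>0,
\]
since the first bracket is smallest at $e^{t/2}=3\gamma/8$. Also $h''(t)\to\infty$ as $t\to\pm\infty$, so $\inf h''>0$. The envelope
\[
\psi(a)=\min_z\big\{\tau h(z)+\tfrac12(z-a)^2\big\}
\]
has second derivative $\tau h''/(1+\tau h'')$, evaluated at the minimizer. Hence $\kappa\le\psi''\le1$ for a constant $\kappa>0$. There is therefore a unique constant $b_*$ with $\E\psi'(b_*-\log\eta_t)=0$. Put
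\[
\x^\circ=\x+b_*\bm 1,\qquad\zeta_t=\psi'(x_t^\circ-\log v_t)=\psi'(b_*-\log\eta_t).
\]

The first condition below serves the algorithm. The other two serve the model. They refer to a fixed type $(m,n)$ with $m\le n\le N$, and to $\theta=C_2\ell^3\sqrt n$ with $C_2$ sufficiently large.
\begin{itemize}
\item[\textbf{(H1)}] \textbf{Correlation condition:} For all distinct patches $i,k$ of equal size,
\[
\big|\|\bP_i\bm\xi\|_2^2-\sigma_L^2m_i+2\langle\bP_i\bm\xi,\bP_i\x\rangle\big|\le\Lambda\sqrt{m_i},\qquad 2|\langle\bP_i\bm\xi,\bP_k\y\rangle|\le\Lambda\sqrt{m_i}.
\]
\item[\textbf{(H2)}] \textbf{Spectral condition:} $\|R_S(\bm\zeta)\|_{\rm op}\le\theta$ for every group $S$ of $n$ patches of size $m$.
\item[\textbf{(H3)}] \textbf{Residual condition:} For every $k\ge0$, every orthogonal projector $\bm\Pi$ onto the span of at most $2k$ patches of $\x^\circ$ of size $m$, and every patch $i$ of that size,
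\[
|\langle\bP_i\bm\zeta,(\bm I-\bm\Pi)\bP_i\x^\circ\rangle|\le\theta\sqrt{(k+1)/n}\;\|(\bm I-\bm\Pi)\bP_i\x^\circ\|_2 .
\]
\end{itemize}

\subsection{Correlation condition}

A truncation that preserves the mean lets us work with bounded noise.

\begin{lemma}\label{lem:trunc}
There is a vector $\bm\xi'$ with independent, identically distributed, centered entries such that $|\xi_t'|\le C\ell$, $\Prob(\bm\xi'\ne\bm\xi)\le2N^{-5}$ and $|\E\xi_t'^2-\E\xi_t^2|\le N^{-2}$. The same holds for $\bm\zeta$.
\end{lemma}

\begin{proof}
The variable $\xi_t$ is centered, has a positive density on $\R$, and has exponential tails. Choose $a_-,a_+$ with
\[
\E[\xi_t;\,\xi_t>a_+]=\E[-\xi_t;\,\xi_t<-a_-]=N^{-6}.
\]
For large $N$ we have $1\le a_\pm\le C\ell$. Set $\xi'_t=\xi_t$ on $[-a_-,a_+]$ and $\xi_t'=0$ elsewhere. Then $\xi_t'$ is centered and $\Prob(\xi'_t\ne\xi_t)\le2N^{-6}$. The variance bound follows from the Cauchy--Schwarz inequality. Since $\kappa\le\psi''\le1$, the variable $\zeta_t$ has the same three properties.
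\end{proof}

\begin{proposition}[Correlation condition]\label{prop:H1}
Under (A1) and (A2), condition (H1) holds with probability at least $1-N^{-4}$.
\end{proposition}

\begin{proof}
Replace $\bm\xi$ by $\bm\xi'$. Each of $\|\bP_i\bm\xi'\|_2^2-m_i\E\xi_t'^2$, $\langle\bP_i\bm\xi',\bP_i\x\rangle$ and $\langle\bP_i\bm\xi',\bP_k\x\rangle$ is a sum of $m_i$ independent centered terms bounded by $C\ell^2$.

Patch $k$ is the translate of patch $i$ by some $o\ne0$, so $\langle\bP_i\bm\xi',\bP_k\bm\xi'\rangle=\sum_{t\in i}\xi'_t\xi'_{t+o}$. The term indexed by $t$ shares a pixel only with those indexed by $t\pm o$. A graph of maximum degree two has a proper coloring with three colors. This expression is therefore a sum of three sums, each having at most $m_i$ independent centered terms bounded by $C\ell^2$.

By Hoeffding's inequality, each of these at most $6N^3$ sums is bounded in absolute value by $C\ell^2\sqrt{m_i\ell}$, except with probability $N^{-8}$. A union bound and Lemma~\ref{lem:trunc} complete the proof.
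\end{proof}

\subsection{Spectral condition}

Selecting $n$ patches of the noise amounts to selecting $n$ columns of a partial circulant matrix. We can thus use a restricted isometry theorem of Krahmer, Mendelson and Rauhut.

\begin{lemma}[see {\cite[Theorem 1.1]{kmr}}]\label{lem:kmr}
Let $(\chi_t)_{t\in\mathbb Z_d}$ be independent uniform signs. Let $\bm H$ consist of $m'$ fixed rows of the matrix $(\chi_{t-t'})_{t,t'\in\mathbb Z_d}$. If $k\ge3$ and $m'\ge Ck\log^2k\log^2d$, then with probability at least $1-d^{-\log d}$ every submatrix formed by $k$ columns of $\bm H$ has operator norm at most $\sqrt{2m'}$.
\end{lemma}

\begin{proposition}[Spectral condition]\label{prop:H2}
Under (A1) and (A3), condition (H2) holds with probability at least $1-N^{-4}$.
\end{proposition}

\begin{proof}
Let $Z(\z)$ be the maximum of $\|R_S(\z)\|_{\rm op}$ over groups of at most $n$ patches of size $m$ that do not wrap around the boundary. This is a seminorm. Identify the pixel $(a,b)$ with $a+sb\in\mathbb Z_{N^3}$. The patches in question are then translates of one set of $m$ residues. Enlarge this set to $m'=\lceil Cn\ell^4\rceil\le N^3$ residues.

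For a vector $\bm\chi$ of independent uniform signs, Lemma~\ref{lem:kmr} with $d=N^3$ and $k=3n$ gives $Z(\bm\chi)\le\sqrt{2m'}$, except with probability $e^{-9\ell^2}$. Since always $Z(\bm\chi)\le\sqrt{mn}\le e^\ell$, we obtain $(\E Z(\bm\chi)^\ell)^{1/\ell}\le2\sqrt{m'}$. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.4]{lt}, applied to the bounded vector $\bm\zeta'$, give
\[
(\E Z(\bm\zeta')^\ell)^{1/\ell}\le C\ell\,(\E Z(\bm\chi)^\ell)^{1/\ell}\le C\ell^3\sqrt n .
\]
By Markov's inequality, $Z(\bm\zeta')\le\theta/4$ except with probability $N^{-5}$.

Since $p\le s/2$, each patch avoids the boundary in one of the four cyclic shifts of the image by $\{0,s/2\}^2$. Apply the bound to these four shifts, split each group into four parts accordingly, and use Lemma~\ref{lem:trunc}.
\end{proof}

\subsection{Residual condition}

\begin{proposition}[Residual condition]\label{prop:H3}
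Under (A1) and (A3), condition (H3) holds with probability at least $1-N^{-4}$.
\end{proposition}

\begin{proof}
For a given $k$ there are at most $N^{2k+2}$ vectors $\bm w=(\bm I-\bm\Pi)\bP_i\x^\circ$, and they are deterministic. By Hoeffding's inequality, each satisfies $|\langle\bP_i\bm\zeta',\bm w\rangle|\le C\ell\sqrt{(k+1)\ell}\,\|\bm w\|_2$, except with probability $N^{-3k-7}$. Sum over the vectors and over $k$, and use Lemma~\ref{lem:trunc}.
\end{proof}

A selected group may be far from low rank, so (H2) alone does not control its correlation with the noise. Condition (H3) handles the remainder through the following column selection theorem.

\begin{lemma}[see {\cite[Theorem 1.1]{gs}}]\label{lem:css}
For every matrix $\X$ and every $k\ge0$, there is an orthogonal projector $\bm\Pi$ onto the span of at most $2k$ columns of $\X$ such that $\|(\bm I-\bm\Pi)\X\|_F^2\le2d_k^2(\X)$.
\end{lemma}

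From now on, $\varepsilon=80\,\theta/\kappa$ and $\operatorname{pen}(\Y)=\varepsilon^2\sum_i\log(1+\sigma_i(\Y)/\varepsilon)$.

\begin{lemma}\label{lem:bilinear}
Suppose that (H2) and (H3) hold. For every group $S$ of $n$ patches of size $m$ and every $\Y\in\R^{m\times n}$,
\[
|\langle R_S(\bm\zeta),\Y-R_S(\x^\circ)\rangle_F|\le\frac\kappa4\Big(\|\Y-R_S(\x^\circ)\|_F^2+\operatorname{pen}(\Y)+\varepsilon^2\Big).
\]
\end{lemma}

\begin{proof}
Write $\X=R_S(\x^\circ)$, and let $U$ be the bracket on the right. Split the singular value decomposition as $\Y=\Y'+\Y''$, where $\Y'$ contains the $k$ singular values that are at least $\varepsilon$. Since $\log(1+t)\ge\frac12\min\{t,1\}$,
\[
k\varepsilon^2+\varepsilon\|\Y''\|_*\le2\operatorname{pen}(\Y),\qquad\|\Y''\|_F^2\le\varepsilon\|\Y''\|_*\le2\operatorname{pen}(\Y).
\]
Hence $\varepsilon\sqrt{k+1}\le\sqrt{2U}$ and $\Delta:=\|\Y'-\X\|_F\le\sqrt{3U}$.

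Take $\bm\Pi$ from Lemma~\ref{lem:css}, so that $\|(\bm I-\bm\Pi)\X\|_F\le\sqrt2\Delta$, and write
\[
\Y-\X=(\Y'-\bm\Pi\X)-(\bm I-\bm\Pi)\X+\Y''.
\]
The first matrix has rank at most $3k$ and Frobenius norm at most $(1+\sqrt2)\Delta$. By (H2), its inner product with $R_S(\bm\zeta)$ is at most $\theta\sqrt{3k}(1+\sqrt2)\Delta$ in absolute value. For the second matrix, apply (H3) to each column and then the Cauchy--Schwarz inequality. This gives $\theta\sqrt{2(k+1)}\Delta$. The third contributes at most $\theta\|\Y''\|_*\le2\theta U/\varepsilon$. The total is at most
\[
6\theta\sqrt{k+1}\,\Delta+2\theta U/\varepsilon\le(6\sqrt6+2)\,\theta U/\varepsilon\le\kappa U/4.\qedhere
\]
\end{proof}

\subsection{Error bounds}

We need one more deterministic fact: a nearly low-rank matrix represents its own columns with small coefficients. The projector used for this purpose is the shape interaction matrix of \cite{costeira}.

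\begin{lemma}\label{lem:self}
Let $\X\in\R^{m\times n}$ have entries in $[-\ell,\ell]$, and let $1\le r\le\min\{m,n\}$. There is a matrix $\bm B\in\R^{n\times n}$ with zero diagonal such that
\[
\|\X-\X\bm B\|_F^2\le d_r^2(\X)+3rm\ell^2,\qquad\|\bm B\|_F^2\le r,\qquad\sum_{i,k}|B_{ik}|\le n\sqrt r .
\]
\end{lemma}

\begin{proof}
Let $\bm\Pi$ project onto the first $r$ right singular vectors, and obtain $\bm B$ by setting the diagonal of $\bm\Pi$ to zero. The last two bounds follow from $\|\bm\Pi\|_F^2=r$.

Let $\x_i$ and $\bm w_i$ be the $i$th columns of $\X$ and $\X-\X\bm\Pi$. Then $\bm w_i$ is the component of $\x_i$ orthogonal to the first $r$ left singular vectors, so $\|\bm w_i\|_2\le\|\x_i\|_2\le\ell\sqrt m$. The $i$th column of $\X-\X\bm B$ is $\bm w_i+\Pi_{ii}\x_i$. As $0\le\Pi_{ii}\le1$, its squared norm is at most $\|\bm w_i\|_2^2+3\Pi_{ii}m\ell^2$. Now sum over $i$.
\end{proof}

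\begin{theorem}[Polynomial-time oracle inequality]\label{thm:efficient}
Suppose that (A1) and (A2) hold, and let $\hat\x$ be the output of Algorithm~\ref{alg}. For every covering grouping and all integers $1\le r_j\le\min\{m_j,n_j\}$,
\[
\E\|\hat\x-\x\|_2^2\le\sum_j\mu_j\Big(d_{r_j}^2(R_j(\x))+C\ell^3\big(r_jm_j+n_j\sqrt{r_jm_j}\big)\Big).
\]
The grouping and the ranks may depend on $\x$.
\end{theorem}

\begin{proof}
Suppose first that (H1) holds. Expanding the square in \eqref{eq:Q} with $\bP_i\y=\bP_i\x+\bP_i\bm\xi$ gives, for every $\bm c$,
\begin{equation}\label{eq:sandwich}
\|\bP_i\x-\bm D_i\bm c\|_2^2\le Q_i(\bm c)\le\|\bP_i\x-\bm D_i\bm c\|_2^2+2\Lambda\sqrt{m_i}\,(1+\|\bm c\|_1).
\end{equation}
In particular, $e_i=\min Q_i\ge\|\bP_i\x-\bm D_i\hat{\bm c}_i\|_2^2$.

Before clipping, each pixel of $\hat\x$ is a weighted mean of patch estimates whose weights $\hat\omega_i$ sum to at least one. Jensen's inequality therefore gives $\|\hat\x-\x\|_2^2\le\sum_i\hat\omega_ie_i$. The weights $\omega_i=\sum_{j:\,i\in S_j}\mu_j$ are feasible in \eqref{eq:LP}, so
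\begin{equation}\label{eq:cover}
\|\hat\x-\x\|_2^2\le\sum_j\mu_j\sum_{i\in S_j}e_i .
\end{equation}

Apply Lemma~\ref{lem:self} to $\X_j=R_j(\x)$ and $r_j$, obtaining $\bm B_j$. Since its diagonal vanishes, its $i$th column, extended by zeros, is an admissible argument of $Q_i$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:group}
\sum_{i\in S_j}e_i\le\|\X_j-R_j(\y)\bm B_j\|_F^2+4\Lambda n_j\sqrt{r_jm_j}.
\end{equation}
The matrix $\bm B_j$ is deterministic, and the entries within a row of $R_j(\bm\xi)$ come from distinct pixels. Hence, without conditioning on (H1),
\[
\E\|\X_j-R_j(\y)\bm B_j\|_F^2=\|\X_j-\X_j\bm B_j\|_F^2+\sigma_L^2m_j\|\bm B_j\|_F^2\le d_{r_j}^2(\X_j)+(3\ell^2+\sigma_L^2)r_jm_j .
\]
The right side of \eqref{eq:group} is nonnegative, so this and \eqref{eq:cover} bound the contribution of the event (H1). By clipping and Proposition~\ref{prop:H1}, its complement contributes at most $4\ell^2N^{-3}$. This is absorbed, because $\sum_j\mu_jm_jn_j=\operatorname{tr}\bm W\ge N$ implies $\sum_j\mu_jn_j\ge1$.
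\end{proof}

With unlimited computation, the term $n_j\sqrt{r_jm_j}$ can be reduced to $n_jr_j$.

\begin{theorem}[Oracle inequality for the model]\label{thm:model}
Suppose that (A1)--(A3) hold and $m\le n\le N$. In \eqref{eq:Phi}, take $\varepsilon=80\,\theta/\kappa$ and $\lambda_j=\mu_j\varepsilon^2$. Let $(\hat\z,(\hat\Y_j),\hat{\mathcal G})$ have objective value within $1$ of the infimum over all images, matrices and balanced groupings of type $(m,n)$. Let $\hat\x$ be the clipping of $\sum_j\hat\mu_j\hat R_j^\top(\hat\Y_j)-b_*\bm1$. With probability at least $1-2N^{-4}$,
\[
\|\hat\x-\x\|_2^2\le C\sum_j\mu_j\big(d_{r_j}^2(R_j(\x))+\ell^7r_jn\big)
\]
for every balanced grouping of type $(m,n)$ and all integers $1\le r_j\le m$.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:H2} and~\ref{prop:H3}, we may assume (H2) and (H3). Every balanced grouping of type $(m,n)$ has $\sum_j\mu_j=N/(mn)$. Replacing $\log(\sigma_i+\varepsilon)$ by $\log(1+\sigma_i/\varepsilon)$ thus changes $\Phi$ by a constant.

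For such a grouping and any matrices $\Y_j$, put
\begin{align*}
\bm a&=\sum_j\mu_jR_j^\top(\Y_j),&V&=\sum_j\mu_j\|\Y_j-R_j(\bm a)\|_F^2,\\
\mathcal E&=\sum_j\mu_j\|\Y_j-R_j(\x^\circ)\|_F^2,&\mathcal P&=\sum_j\mu_j\operatorname{pen}(\Y_j).
\end{align*}
Since $\bm W=\bm I$, we have $\sum_j\mu_j\|\Y_j-R_j(\z)\|_F^2=V+\|\bm a-\z\|_2^2$ for all $\z$. In particular, $\mathcal E=V+\|\bm a-\x^\circ\|_2^2$. It also follows that $\min_{\z}\Phi$ equals
\[
\Psi=\sum_t\big(\psi(a_t-\log v_t)-\psi(x_t^\circ-\log v_t)\big)+\tfrac12V+\mathcal P,
\]
up to a term that depends on neither the grouping nor the matrices.

Taylor's formula and $\kappa\le\psi''\le1$ give
\[
\tfrac\kappa2\mathcal E+\mathcal P\le\Psi-\langle\bm\zeta,\bm a-\x^\circ\rangle\le\tfrac12\mathcal E+\mathcal P .
\]
Moreover, $\langle\bm\zeta,\bm a-\x^\circ\rangle=\sum_j\mu_j\langle R_j(\bm\zeta),\Y_j-R_j(\x^\circ)\rangle_F$. With $K=\varepsilon^2N/(mn)\ge1$, Lemma~\ref{lem:bilinear} yields
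\begin{equation}\label{eq:twosided}
\tfrac\kappa4\mathcal E-K\le\Psi\le\mathcal E+2\mathcal P+K .
\end{equation}

Apply the left inequality to the near-minimizer, for which $\|\hat\x-\x\|_2^2\le\mathcal E$. Apply the right inequality to the comparison grouping, with $\Y_j$ equal to a best rank-$r_j$ approximation of $R_j(\x)$ plus $b_*\bm1\bm1^\top$. This matrix has rank at most $r_j+1$ and norm at most $(\ell+|b_*|)N$. Hence $\operatorname{pen}(\Y_j)\le Cr_j\varepsilon^2\ell\le C\ell^7r_jn$, while $\|\Y_j-R_j(\x^\circ)\|_F^2=d_{r_j}^2(R_j(\x))$. The value of $\Psi$ at the near-minimizer exceeds its value at the comparison point by at most $1$. Since $K=\sum_j\mu_j\varepsilon^2$, the result follows from \eqref{eq:twosided}.
\end{proof}

\begin{corollary}\label{cor:rates}
On $\cX(m,n,r)$, Algorithm~\ref{alg} has risk at most $C\ell^3\sqrt{r/m}$, and the estimator of Theorem~\ref{thm:model} has risk at most $C\ell^7r/m$.
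\end{corollary}

\begin{proof}
Give the weight $1/m$ to the groups of the partition in the definition of the class. Theorem~\ref{thm:efficient} bounds the first risk by $C\ell^3(r/n+\sqrt{r/m})$, and $r/n\le\sqrt{r/m}$.

For the second bound, replace each group of size $n'\ge n$ by all its $n$-element subsets, with weights $m^{-1}\binom{n'-1}{n-1}^{-1}$. This grouping is balanced and has type $(m,n)$, and its matrices have rank at most $r$. Apply Theorem~\ref{thm:model}. The exceptional event contributes at most $8\ell^2N^{-4}$ to the risk.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we first describe a family of test images. We then prove lower bounds for arbitrary estimators, for polynomial-time estimators and for estimators of low order. We assume (A1), $m=p^2$, and that $2p$ divides $s$.

\subsection{Test images}

Call the $M=N/(4m)$ pixels whose two coordinates are multiples of $2p$ \emph{sites}. A \emph{mosaic} has a $p\times p$ \emph{tile} with its corner at each site and is zero elsewhere. We regard tiles as vectors in $\R^m$.

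\begin{lemma}\label{lem:mosaic}
A patch of size $m$ meets at most one tile. If the tiles have entries in $[-1,1]$ and can be partitioned into sets of at least $n$ tiles, each spanning at most $r$ dimensions, then the mosaic belongs to $\cX(m,n,r)$.
\end{lemma}

\begin{proof}
The corner of a patch is uniquely a site plus an offset in $\{-p+1,\dots,p\}^2$. The patch can meet only the tile at that site. Its content is the image of that tile under a linear map that depends only on the offset. Group the patches by their offset and by the set containing their tile.
\end{proof}

We also need to measure the information in one pixel. Let $q_\pm$ be the densities of $\pm b+\xi_t$. Put $q=(q_++q_-)/2$ and $\varphi=(q_+-q_-)/(q_++q_-)$. Then $q_\pm=q(1\pm\varphi)$ and $\int\varphi q=0$. If the sign is uniform, its posterior mean is $\varphi$. A direct computation with the Gamma density gives $\int\sqrt{q_+q_-}=(\cosh b)^{-L}$, whence
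\begin{equation}\label{eq:vartheta}
\vartheta:=\int\varphi^2q\le\int(\sqrt{q_+}-\sqrt{q_-})^2=2\big(1-(\cosh b)^{-L}\big)\le Lb^2 .
\end{equation}

\subsection{Lower bound for arbitrary estimators}

\begin{proposition}\label{prop:minimax}
If $N\ge4mn$, every estimator has risk at least $3r/(64Lm)$ on $\cX(m,n,r)$.
\end{proposition}

\begin{proof}
Let all tiles be supported on the same $r$ positions, with independent uniform values $\pm b$, where $Lb^2=1/4$. Lemma~\ref{lem:mosaic} applies. By \eqref{eq:vartheta}, each of these $rM$ pixels has Bayes risk $b^2(1-\vartheta)\ge3/(16L)$. Divide the total by $N=4mM$.
\end{proof}

The groups in this example are known in advance. Together with Corollary~\ref{cor:rates}, this shows that not knowing the groups costs only logarithmic factors when computation is unlimited.

\subsection{Lower bound for polynomial-time estimators}

The bipartite planted clique problem concerns an $m\times F$ binary matrix. Under the null hypothesis, its entries are independent fair bits. Under the alternative, a uniformly chosen $k\times n$ submatrix is then filled with ones. We use the conjecture stated by Brennan and Bresler \cite[Conjecture 2.3]{bb}.
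\begin{itemize}
\item[\textbf{(A4)}] If $m$ and $F$ are polynomial in each other, $k=o(\sqrt m)$ and $n=o(\sqrt F)$, then no randomized polynomial-time test has both error probabilities tending to zero.
\end{itemize}
As is customary, algorithms may perform real arithmetic and draw samples from fixed distributions such as the Gamma law.

\begin{theorem}\label{thm:clique}
Suppose that (A4) holds. Let $m\to\infty$ with $m\le n$ and $8mn^3\le N\le m^{O(1)}$. No randomized polynomial-time estimator has risk $o(m^{-1/2})$ on $\cX(m,n,1)$.
\end{theorem}

\begin{proof}
Suppose that some estimator has risk $\delta_m=o(m^{-1/2})$. Put $F=n^3$, and choose integers $k\ge m^{1/4}$ with $k=o(\sqrt m)$ and $m\delta_m=o(k)$. We construct a test that contradicts (A4).

\emph{From bits to speckle.} We use the randomization idea of \cite{mawu}, which is exact for Gamma noise. Let $b=(\log2)/L\le1$, and let $q_0$ and $q_1$ be the Gamma densities of shape $L$ with means $1$ and $e^{-b}$. Then
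\[
q_1(v)/q_0(v)=2\exp(-Lv(e^b-1))\le2,
\]
so $2q_0-q_1$ is a density. It can be sampled by rejection from $q_0$ with acceptance probability $1/2$. Stopping after $N$ trials per pixel changes the overall law by $o(1)$ in total variation. Replace each one in the input by a sample from $q_1$, and each zero by a sample from $2q_0-q_1$. A fair bit becomes an observation of a pixel with $x_t=0$, and a planted one becomes an observation of a pixel with $x_t=-b$.

The input columns thus become $F$ noisy tiles. Under the alternative, $n$ of the clean tiles equal $-b\bm1_K$, where $K$ is the planted set of rows, and the others are zero.

\emph{Hiding the input among similar groups.} Let $J=1+\lfloor(M-F)/n\rfloor$, so that $Jn\ge M-F\ge M/2$. Generate $J-1$ further sets of $n$ noisy tiles. The tiles of each set have clean value $-b\bm1_{K'}$, with an independent uniform $k$-set $K'$ for each set. Add noisy zero tiles until there are $M$ tiles. Place them at the sites in uniformly random order, and draw the remaining pixels from $q_0$. Run the estimator on this image.

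Under the alternative, there are at least $F-n\ge n$ zero tiles, so the clean image lies in $\cX(m,n,1)$ by Lemma~\ref{lem:mosaic}. Given the clean image, the observations follow (A1). The $J$ sets of nonzero tiles are exchangeable, and the estimator is not told which came from the input. The expected squared error per tile in that set is therefore at most
\[
N\delta_m/(Jn)\le8m\delta_m=o(k).
\]
With probability tending to one, some planted tile is estimated with squared error at most $kb^2/20$.

\emph{The test.} For each input column, let $\hat K$ index the $k$ smallest entries of its estimated tile. Declare the alternative if, for one of these sets, at least $n$ input columns have at least $0.9k$ ones in $\hat K$.

For a planted tile, pair the elements of $K\setminus\hat K$ with those of $\hat K\setminus K$. In each pair the true values differ by $b$, and the estimates are equal or in the opposite order. Each pair thus contributes at least $b^2/2$ to the squared error. An error of at most $kb^2/20$ forces $|\hat K\cap K|\ge0.9k$, and then the $n$ planted columns make the test declare the alternative.

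Under the null hypothesis, the test errs only if some $k\times n$ submatrix has at least $0.9kn$ ones. By Hoeffding's inequality, this has probability at most $m^kF^ne^{-0.32kn}$, which tends to zero.
\end{proof}

\begin{remark}
In this range $\ell=O(\log m)$. Under (A4), the optimal polynomial-time risk for bounded rank is therefore $m^{-1/2+o(1)}$, while the minimax risk is $m^{-1+o(1)}$. In particular, no polynomial-time rule for choosing or updating the groups, combined with polynomially many PARM steps, can reach the accuracy of the global minimizer of \eqref{eq:Phi}.
\end{remark}

\subsection{Lower bound for estimators of low order}

To obtain the dependence on the rank, we use a patch version of the coordinate degree of \cite{kunisky}.

\begin{definition}
An estimator has \emph{order} $D$ if each output pixel is a finite sum of measurable functions, each depending on the observations in at most $D$ patches of size $m$. Each summand is required to have a finite second moment whenever $\|\x\|_\infty\le1$.
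\end{definition}

This class contains all polynomials of degree $D$ in $\bm v$ or in $\log\bm v$. It also allows any nonlinear processing of each $D$-tuple of patches.

\begin{theorem}\label{thm:order}
Let $2\le r\le m\le n$, let $1\le D\le m/r$ be an integer, and let $N\ge Cmn^3D$. There is a probability distribution on $\cX(m,n,r)$ under which every estimator of order $D$ satisfies
\[
\frac1N\E\|\hat\x-\x\|_2^2\ge\frac1{1024L}\sqrt{\frac{r-1}{mD}} .
\]
The estimator may depend on this distribution.
\end{theorem}

We first define the distribution. Put $r'=r-1$, and choose $b>0$ with $Lb^2=\frac14\sqrt{r'/(mD)}$. By \eqref{eq:vartheta},
\begin{equation}\label{eq:small}
D\vartheta\le\tfrac14,\qquad 2mD\vartheta^2\le r'/8 .
\end{equation}
A \emph{family} of tiles is generated as follows. For each position $t\in\{1,\dots,m\}$, draw a sign $\chi_t$ and a label $\pi_t\in\{1,\dots,r'\}$. For each member $i$, draw $\bm g_i\in\{\pm1\}^{r'}$. All draws are uniform and independent. Tile $i$ is $b\z_i$, where
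\[
z_i(t)=\chi_t\,g_i(\pi_t).
\]
A family spans at most $r'$ dimensions. A \emph{free} tile has independent uniform entries $\pm b$. We denote the law of its observation by $\mathbb Q$, which has density $q^{\otimes m}$, and use the same symbol for products of this law. A single member of a family is distributed exactly as a free tile.

Let $J=\lceil M/(n+1)\rceil$. Take $J$ independent families of $n$ members and $M-Jn$ free tiles, and place them at the sites in uniformly random order. We have
\begin{equation}\label{eq:free}
0\le M/(n+1)-n\le M-Jn\le J .
\end{equation}
Attach each free tile to a different family. Lemma~\ref{lem:mosaic} then shows that the mosaic always lies in $\cX(m,n,r)$.

The next lemma limits how far a few members of a family can differ from free tiles.

\begin{lemma}\label{lem:chi}
Fix a position $t_0$. Let $\y_0,\dots,\y_a$ be the observations of $a+1$ members of a family, where $1\le a\le D$, and put $w=(\y_0,z_0(t_0))$. Let $H_a^w$ be the conditional density of $(\y_1,\dots,\y_a)$ given $w$, relative to $\mathbb Q$. Then $\E_w\|H_a^w\|_{L^2(\mathbb Q)}^2\le2^a$.
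\end{lemma}

\begin{proof}
Condition on $\bm g_0,\dots,\bm g_a$. This does not change the law of $w$, and it makes the positions $t$ independent. For $I\subseteq\{0,\dots,a\}$, put
\[
\bar g_I=\frac1{r'}\sum_{\pi=1}^{r'}\prod_{i\in I}g_i(\pi).
\]
The joint density of $(w,\y_1,\dots,\y_a)$, relative to the product of the law of $w$ and $\mathbb Q$, is a product over $t$. For $t\ne t_0$, the factor is
\[
\E_{\chi,\pi}\prod_{i=0}^a\big(1+\chi g_i(\pi)\varphi(y_i(t))\big)=\sum_{|I|\text{ even}}\bar g_I\prod_{i\in I}\varphi(y_i(t)).
\]
The products on the right are orthogonal under the reference measure. The second moment of this factor is therefore $1+Z$, where
\[
Z=\sum_{I\ne\emptyset,\ |I|\text{ even}}\vartheta^{|I|}\bar g_I^2 .
\]
For $t=t_0$, the factor is the same with $z_0(t_0)$ in place of $\varphi(y_0(t_0))$. Each subset of $\{1,\dots,a\}$ equals $I\setminus\{0\}$ for exactly one even set $I$. The second moment of this factor is thus at most $(1+\vartheta)^a\le e^{1/4}$. Jensen's inequality over the $\bm g_i$ now gives
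\[
\E_w\|H_a^w\|^2_{L^2(\mathbb Q)}\le e^{1/4}\,\E e^{mZ}.
\]

Write $Z=Z_1+\dots+Z_a$, where $Z_i$ contains the terms with $\max I=i$. By \eqref{eq:small}, the coefficients $\vartheta^{|I|}$ in $Z_i$ have sum
\[
\vartheta\sum_{k\text{ odd}}\binom ik\vartheta^k\le\vartheta\sinh(D\vartheta)\le2D\vartheta^2\le\frac{r'}{8m}.
\]
Given $\bm g_0,\dots,\bm g_{i-1}$, each $\bar g_I$ in $Z_i$ is a mean of $r'$ independent uniform signs. Comparison of its even moments with Gaussian moments bounds the conditional expectation of $\exp(r'\bar g_I^2/8)$ by $(4/3)^{1/2}$. By convexity of the exponential,
\[
\E[e^{mZ_i}\mid\bm g_0,\dots,\bm g_{i-1}]\le(4/3)^{1/2}.
\]
Integrating out $\bm g_a,\dots,\bm g_1$ in this order yields $\E e^{mZ}\le(4/3)^{a/2}$. Finally, $e^{1/4}(4/3)^{a/2}\le2^a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Fix a site, called site $0$, and a position $t_0$ in its tile. Condition on the event that this tile belongs to a family. Condition also on the locations and observations of all other families, and on the observations outside the tiles. We show that the mean squared error at the chosen pixel is at least $b^2/32$.

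Apart from site $0$, there remain $F=M-Jn+n-1$ sites. The other members of its family occupy a uniform $(n-1)$-subset $T$ of these sites, and the rest carry free tiles. By \eqref{eq:free} and the assumption on $N$, we may assume that
\begin{equation}\label{eq:Flarge}
F\ge2\cdot33^2\,n^2D .
\end{equation}

Fix $w=(\y_0,z_0(t_0))$. Let $G$ be the estimate of the chosen pixel minus $bz_0(t_0)$, as a function of the $F$ remaining noisy tiles. By Lemma~\ref{lem:mosaic}, it is a sum of functions of at most $D$ tiles. For almost all values of the conditioning variables, these functions lie in $L^2(\mathbb Q)$, because the free tiles take finitely many clean values. Thus $G$ has an orthogonal Hoeffding decomposition
\[
G=\sum_{|S|\le D}G_S,
\]
where $G_S$ depends only on the tiles in $S$ and has zero mean in each of them. All norms below are those of $L^2(\mathbb Q)$.

Following the use of Jensen's inequality by Schramm and Wein \cite{sw}, we average over the hidden family. Let $\cT G$ be the expectation of $G$ after its arguments on the random set $T$ are replaced by observations of family members, drawn conditionally on $w$. If the original arguments have law $\mathbb Q$, the modified arguments have the true conditional law. Therefore
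\begin{equation}\label{eq:jensen}
\E[G^2\mid w]\ge\|\cT G\|^2 .
\end{equation}

Splitting according to $A=T\cap S$ gives $\cT=\sum_{a=0}^D\cT_a$, where $H_0^w=1$ and
\[
\cT_aG_S=\sum_{A\subseteq S,\ |A|=a}\Prob(T\cap S=A)\int G_S\,H_a^w(\y_A)\,d\mathbb Q(\y_A).
\]
Since $\Prob(T\cap S=\emptyset)\ge1-Dn/F\ge3/4$, we have $\|\cT_0G\|\ge\frac34\|G\|$.

For $a\ge1$, the probability in the last display is at most $(n/F)^a$. The integral is a Hoeffding component on $S\setminus A$, and its norm is at most $\|H_a^w\|\|G_S\|$. Collect the terms with the same set $S'=S\setminus A$. Orthogonality and the Cauchy--Schwarz inequality give
\[
\|\cT_aG\|^2\le\Big(\frac nF\Big)^{2a}\|H_a^w\|^2\sum_{S'}\Big(\sum_{\substack{|A|=a\\A\cap S'=\emptyset}}\|G_{S'\cup A}\|\Big)^2\le\Big(\frac{n^2D}F\Big)^a\|H_a^w\|^2\|G\|^2 .
\]
In the last step, the inner sum has at most $F^a$ terms, and each $S$ is a union $S'\cup A$ in at most $D^a$ ways.

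By Lemma~\ref{lem:chi} and \eqref{eq:Flarge},
\[
\E_w\sum_{a=1}^D\Big(\frac{n^2D}F\Big)^{a/2}\|H_a^w\|\le\sum_{a\ge1}33^{-a}=\frac1{32}.
\]
Call $w$ \emph{good} if the sum on the left is at most $1/4$. By Markov's inequality, this has probability at least $7/8$. For good $w$ we have $\|\cT G\|\ge\frac12\|G\|$. Hence \eqref{eq:jensen} gives
\[
\E G^2\ge\tfrac14\,\E_w\E_{\mathbb Q}\big[G^2\,\bm1_{\{w\text{ good}\}}\big].
\]

Under the product measure on the right, the only observation that depends on $z_0(t_0)$ is $y_0(t_0)$. Any guess of this sign therefore fails with probability at least
\[
\tfrac12\Big(1-\int|\varphi|q\Big)\ge\tfrac12(1-\sqrt\vartheta)\ge\tfrac14 .
\]
If the estimate is zero or has the wrong sign, then $|G|\ge b$. It follows that
\[
\E G^2\ge\tfrac14b^2\big(\tfrac14-\tfrac18\big)=b^2/32 .
\]
The families occupy $Jnm\ge Mm/2=N/8$ pixels. Summing over sites and positions gives $N^{-1}\E\|\hat\x-\x\|_2^2\ge b^2/256$, which is the stated bound.
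\end{proof}

The bound is of order $\sqrt{r/m}$ for bounded $D$. It falls to the minimax order $r/m$ only when $D$ reaches $m/r$.

\section{Conclusions}\label{sec:concl}

We have established restoration guarantees that assume only that the clean image has a nearly low-rank grouping. The model of \cite{liu}, optimized over the groups, attains the minimax rate $r/m$, and a polynomial-time algorithm attains $\sqrt{r/m}$. Two lower bounds show that the square root comes from the cost of computation.

The two lower bounds differ in strength. Theorem~\ref{thm:clique} covers all polynomial-time methods, but it assumes (A4) and is tight only for $r=m^{o(1)}$. Theorem~\ref{thm:order} is unconditional and covers every rank $r\ge2$, but it concerns a restricted class of estimators. It is evidence for, and not a proof of, general hardness at large rank, and \cite{jia} shows that predictions of this kind can fail. Both constructions use a search region of size polynomial in $m$, and the upper bounds are informative when $m/r$ exceeds a power of $\log N$. The optimal efficient rate for small search windows, and its dependence on a growing number of looks, remain open.

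\noindent\textbf{Note on attribution.} Inequality \eqref{eq:sandwich} adapts the standard ``slow rate'' argument for $\ell_1$ aggregation, which goes back to A. Juditsky and A. Nemirovski, \emph{Functional aggregation for nonparametric regression}, Ann. Statist., 28 (2000). The same authors fit a filter to shifts of the noisy signal, with an $\ell_1$ constraint in the Fourier domain, in \emph{Nonparametric denoising of signals with unknown local structure, I}, Appl. Comput. Harmon. Anal., 27 (2009).

\end{document}
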